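# From Machine Unlearning to the Sharp Fluctuation Threshold for Number Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

A point process is *number rigid* if the points outside any bounded set determine how many points lie inside it. Sufficiently small density fluctuations are known to force rigidity. We determine how small they must be. For any nondecreasing $h$, the bound $S(k)=O(|k|^d h(1/|k|))$ on the structure factor of a stationary process in $\mathbb R^d$ forces number rigidity if and only if $\int^\infty \frac{dL}{L\,h(L)}=\infty$. Sufficiency was known. For necessity, we construct isotropic mixing processes that obey the bound and tolerate both insertions and deletions. On the line, it follows that number variance $O(\log^2L\,\log\log L)$ forces rigidity, while $O(\log^2 L\,(\log\log L)^{1+\delta})$ does not. Moreover, every hyperuniformity exponent below $d$ is attained with a conditional intensity in $[1-\varepsilon,1+\varepsilon]$. Finally, we obtain the sharp threshold for rigidity of moments of every degree. The construction adapts the noisy tree that Ullah and Arora introduced for exact machine unlearning.

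## 1 Introduction

The study of rigidity asks what the points of a random configuration outside a bounded set reveal about the points inside. For the Poisson process they reveal nothing. For the sine and Ginibre processes they reveal the exact number of points (Ghosh, 2015; Ghosh and Peres, 2017). At the opposite end from these *number rigid* processes are the *tolerant* ones, whose law stays absolutely continuous when a point is inserted or deleted (Holroyd and Soo, 2013).

Most proofs of rigidity start from a variance bound. In spectral form, a stationary process is number rigid if the reciprocal of its structure factor $S$ is not integrable at the origin (Bufetov et al., 2018; Lachièze-Rey, 2024). The known converses rule out only *linear* reconstruction of the number of points, and rigidity can hold for nonlinear reasons (Peres and Sly, 2014; Klatt and Last, 2022). This leaves a basic question open: **how small can the fluctuations of a non-rigid point process be?** For instance, does $S(k)=O(|k|^{5/2})$ force rigidity in $\mathbb R^3$? Does polylogarithmic number variance force it on the line? We find the exact threshold, and the answer to both of these questions is no.

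**Motivating Example:** A simple way to suppress fluctuations on the half-line is feedback. At position $x$, place points at rate $1+\varepsilon$ if fewer than $x$ points have been placed so far, and at rate $1-\varepsilon$ otherwise. The count then typically stays within a constant of its target.

Now delete one point. Every later prefix count drops by one, so infinitely many later decisions no longer fit the counts that supposedly caused them. A distant observer can therefore detect the deletion. The difficulty is adaptivity, which is also what makes it hard to remove a training example from an iterative learning algorithm. We overcome it with a tool developed for that problem.

### 1.1 Our Results and Techniques

**Tolerance as unlearning:** Ullah and Arora (2023) let an adaptive algorithm access its data only through noisy sums stored at the nodes of a tree. To delete an item, they try to keep all the noisy sums unchanged. The price is one likelihood ratio for each node on the path from the item to the root. When the noisy sums are kept, all later decisions remain valid.

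We build a point process on the same principle. The nodes of an infinite tree are cells in space. Each cell takes a noisy measurement of the error left by smaller cells and adds a few points to cancel it. If the noise at level $j$ has scale $\sigma_j$, a deletion is absorbed when $\sum_j\sigma_j^{-2}<\infty$. This condition is exactly complementary to the rigidity criterion.

Three further ingredients are needed. The cells measure polynomial moments, which lets $S$ fall below $|k|^2$. The corrections are clipped, in a norm that keeps the feedback stable, so that intensities stay nonnegative. The cells are random, which makes the process isotropic and mixing.

**1) Structure factor:** The bound $S(k)=O(|k|^dh(1/|k|))$ is compatible with tolerance when $\int^\infty dL/(Lh(L))<\infty$, and forces rigidity otherwise (Theorem 2).

**2) Number variance:** On the line, variance $O(v(L))$ in intervals of length $L$ forces rigidity if and only if $\int^\infty \frac{\log L}{L\,v(L)}dL=\infty$ (Theorem 3).

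**3) Almost Poisson conditional intensity:** With one more logarithmic factor in $S$, the intensity at a location given the *entire* rest of the configuration can be kept in $[1-\varepsilon,1+\varepsilon]$ (Theorem 2).

**Higher moments:** The same integral decides whether $S(k)=O(|k|^{d+2m}h(1/|k|))$ forces rigidity of the moments of degree at most $m$ (Theorem 4).

Table 1 gives representative cases.

| Quantity | Earlier tolerant examples | Our non-rigid examples | Rigidity is forced at |
|---|---|---|---|
| $S(k)$, $d=1$ | $t^{1-\delta}$ | $t\log^{1+\delta}(1/t)$ | $t\log(1/t)$ |
| $S(k)$, $d\ge3$ | $t^2$ | $t^d\log^{1+\delta}(1/t)$ | $t^d\log(1/t)$ |
| Number variance, $d=1$ | $L^\delta$ | $\log^2L\,(\log\log L)^{1+\delta}$ | $\log^2L\,\log\log L$ |

*Table 1: Orders of magnitude, with $t=|k|\to0$ and any small $\delta>0$. The earlier examples are from Peres and Sly (2014). Our results also cover $d=2$.*

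### 1.2 Related work

Ghosh and Peres (2017) introduced the variance method for rigidity, and Ghosh and Lebowitz (2017) turned it into conditions on correlations for $d\le2$. Bufetov et al. (2018) treated linear rigidity through Kolmogorov's interpolation criterion. Lachièze-Rey (2024) gave spectral criteria in every dimension and for moments of every degree. The rigidity halves of Theorems 2 and 4 follow from that work, and we include a short proof only for completeness. Our contribution is the converse.

The closest earlier result is that of Peres and Sly (2014). They proved deletion tolerance for lattices with large independent Gaussian perturbations when $d\ge3$, and with $\alpha$-stable perturbations, $\alpha<1$, when $d=1$. Nondegenerate independent perturbations cannot give $S(k)=o(|k|^2)$. Non-rigidity is also known for certain Riesz gases (Dereudre and Vasseur, 2023) and for Coulomb gases with $d\ge3$ (Thoma, 2023). We know of no earlier non-rigid example with hyperuniformity exponent above 2, or with polylogarithmic variance on the line. Dereudre and Flimmel (2024) rule out hyperuniformity under moment and range assumptions on the conditional intensity. Theorem 2 shows that boundedness alone does not rule it out.

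Our main tool comes from Ullah and Arora (2023), who build on Ullah et al. (2021) and on the tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Nguyen-Tang and Arora (2026) applied it to unlearning in reinforcement learning. Several other ingredients are also borrowed. Matching moments within tiles is due to Gabrielli et al. (2008), and multiscale feedback for lowering discrepancy appears in Dwivedi et al. (2019). Our noise distribution is that of Hardt and Talwar (2010), and our cells follow Christ (1990). The infinite product argument goes back to Kakutani (1948).

## 2 Problem Setup and preliminaries

A point process $\eta$ on $\mathbb R^d$ is viewed both as a set and as a counting measure, with $\eta(f)=\sum_{x\in\eta}f(x)$. All processes are simple, stationary and locally square integrable. We write $\hat f(k)=\int f(x)e^{-ik\cdot x}dx$.

**Fluctuations:** The spectral measure $\mathsf S$ of $\eta$ is characterized by
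$$\operatorname{Var}\eta(f)=(2\pi)^{-d}\int|\hat f|^2\,d\mathsf S. \tag{1}$$
This holds for Schwartz functions and for bounded functions of compact support (Daley and Vere-Jones, 2003, Chapter 8). Where $\mathsf S$ has a density $S$, we call it the *structure factor*. A bound $S(k)=O(\cdot)$ means that $\mathsf S$ has a density near the origin that obeys the bound. The process is hyperuniform with exponent $\alpha>0$ if $S(k)=O(|k|^\alpha)$.

**Definition 1 (Rigidity).** The process $\eta$ is *$m$-rigid* if, for every bounded Borel set $B$ and every polynomial $P$ of degree at most $m$, the sum $\eta(P1_B)$ is almost surely a measurable function of $\eta\cap B^c$. *Number rigid* means 0-rigid.

**Definition 2 (Tolerance).** A function $\lambda$ is a *conditional (Papangelou) intensity* of $\eta$ if, for all measurable $F\ge0$,
$$\mathbb E\sum_{x\in\eta}F(x,\eta-\delta_x)=\mathbb E\int F(x,\eta)\,\lambda(x,\eta)\,dx. \tag{2}$$
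We call $\eta$ *tolerant* if it has a conditional intensity with $0<\lambda<\infty$ almost everywhere. For $\varepsilon\in(0,1)$, we call it *$\varepsilon$-tolerant* if $|\lambda-1|\le\varepsilon$.

This implies both notions of Holroyd and Soo (2013), as the first of the following standard lemmas records. Both lemmas are proved in Appendix A.

**Lemma 1.** *Let $\eta$ be tolerant. Deleting any point of $\eta$, or inserting an independent uniform point of a ball, gives a law that is absolutely continuous with respect to that of $\eta$. In particular, $\eta$ is not number rigid.*

**Lemma 2.** *Let $A_j=\{4^{-j-1}<|k|\le4^{-j}\}$. Suppose $\mathsf S(A_j)\le\tau_j4^{-2j(d+m)}$ for all large $j$, where $\tau_j>0$ and $\sum_j1/\tau_j=\infty$. Then $\eta$ is $m$-rigid.*

## 3 Moment Queries on a Tree of Cells

**Parameters:** Fix $\kappa\in(0,1]$ and noise scales $(\sigma_j)_{j\ge0}$ such that
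$$\sigma_j\le\sigma_{j+1}\le\sqrt2\,\sigma_j,\qquad \kappa\sigma_0\ge C_0. \tag{3}$$
Set
$$L_j=\sigma_0^{2/d}4^j,\qquad s_j=\sigma_j^2/L_j^d,\qquad a_j=\kappa s_j,\qquad T_j=c_0\kappa\sigma_j^2 .$$
Here $c_0$ is small, $C_0$ is large, and both depend only on $d$. Note that $s_0=1$ and $s_{j+1}\le s_j/2$, so $\sum_{j\ge1}a_j\le\kappa$.

**Lemma 3.** *There is a random sequence $\mathcal T$ of nested partitions of $\mathbb R^d$, up to null sets, in which each level-$j$ cell contains a ball of radius $L_j/6$ and lies in the concentric ball of radius $4L_j/3$. The sequence is an isometry-equivariant function of independent marked Poisson processes.*

The *children* of a level-$j$ cell are the level-$(j-1)$ cells inside it. Comparing volumes shows that there are at most $32^d$ of them. We write $Q_j(x)$ for the level-$j$ cell containing $x$.

**Query model:** Let $\mathcal P$ be the space of real polynomials of degree less than $d$, and let $N=\dim\mathcal P$. For a cell $Q$, a polynomial $P\in\mathcal P$ and a functional $u\in\mathcal P^*$, define
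$$\|P\|_Q=\sup_Q|P|,\qquad\|u\|_Q=\sup\{u(P):\|P\|_Q\le1\}.$$
The *moments* of a signed measure $\nu$ on $Q$ form the functional $P\mapsto\int_QP\,d\nu$. When $d=1$, this is just the mass $\nu(Q)$. We use three properties of these queries.

1. **Bounded sensitivity:** $\|\delta_x\|_Q\le1$ for $x\in Q$.
2. **No amplification:** $\|u\|_Q\le\|u\|_{Q'}$ whenever $Q'\subset Q$.
3. **Realizability:** Let $D_Qu\in\mathcal P$ be defined by $\int_Q(D_Qu)P=u(P)$ for all $P\in\mathcal P$. Then, for a constant $K=K(d)$,
$$\|D_Qu\|_Q\le K^2\|u\|_Q/|Q|. \tag{4}$$

The first two are immediate. For the third, $Q$ lies between concentric balls whose radii have ratio 8, so equivalence of norms on $\mathcal P$ gives
$$\|P\|_Q^2\le\frac{K^2}{|Q|}\int_QP^2. \tag{5}$$
Now take $P=D_Qu$ and use $\int_QP^2=u(P)\le\|u\|_Q\|P\|_Q$.

## 4 Noisy Multiscale Feedback

### 4.1 Sampling with the Tree

For a level-$j$ cell $Q$, let $\phi_Q$ be the probability density on $\mathcal P^*$ proportional to $\exp(-\|u\|_Q/\sigma_j)$. Algorithm 1 builds the process in layers $\eta_0,\eta_1,\dots$. We denote the error after layer $j$ by
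$$\nu_j=\eta_0+\dots+\eta_j-(1+a_1+\dots+a_j)\,dx .$$

> **Algorithm 1: TreeSample**
>
> 1. Sample $\mathcal T$ and an independent Poisson process $\eta_0$ of intensity $g_0\equiv1$.
> 2. For $j=1,2,\dots$, and independently for each level-$j$ cell $Q$:
>    - **Query:** let $u_Q$ be the moments of $\nu_{j-1}$ on $Q$.
>    - **Perturb:** set $r_Q=u_Q+\xi_Q$, with fresh noise $\xi_Q\sim\phi_Q$.
>    - **Clip:** set $y_Q=r_Q\min\{1,T_j/\|r_Q\|_Q\}$ and $\bar y_Q=\mathbb E[y_Q\mid\mathcal T]$.
>    - **Correct:** sample $\eta_j$ on $Q$ as a Poisson process of intensity $g_j=a_j-D_Q(y_Q-\bar y_Q)$.
> 3. Output $\eta=\sum_{j\ge0}\eta_j$.

We have $\|y_Q-\bar y_Q\|_Q\le2T_j$, so by (4) a small enough $c_0$ ensures $0\le g_j\le2a_j$. We may therefore obtain $\eta_j$ by thinning an independent Poisson process of intensity $2a_j$. In particular, $\eta$ lies between Poisson processes of intensities $1$ and $1+2\kappa$.

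Subtracting $\bar y_Q$ gives $\mathbb E[\nu_j\mid\mathcal T]=0$. As a result, the shapes of the cells cause no density fluctuations of their own.

### 4.2 Deleting a Point along a Path of the Tree

Given $\mathcal T$, the intensities $g_j$ depend only on the noisy responses $r_Q$. Suppose that we insert or delete a point $x$ of layer $i$ and hold every response fixed. Then no intensity changes, so the other points need no repair.

The only queries affected are those at the cells $Q_j(x)$ with $j>i$. Each moves by $\delta_x$, and the noise must move by the opposite amount. At level $j$, this changes the likelihood by a factor in $[e^{-1/\sigma_j},e^{1/\sigma_j}]$. These factors are the counterparts of the ratios in the rejection steps of Ullah and Arora (2023). Our path is infinite, and the product along it yields the conditional intensity.

The next theorem collects the guarantees. It is proved in Appendix B.

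**Theorem 1.** *Under (3), the output $\eta$ of Algorithm 1 has the following properties.*

1. *It is stationary, isotropic and mixing.*
2. *It has a structure factor with $S\le C$ everywhere, and $S(k)\le Cs_j$ whenever $|k|\le1/L_j$. Here $C$ depends only on $d$.*
3. *If $\sum_j\sigma_j^{-2}<\infty$, it is tolerant. If $\beta=\sum_j\sigma_j^{-1}<\infty$, then $e^{-\beta}\le\lambda\le(1+2\kappa)e^\beta$.*

## 5 Applications

Each construction below follows from Theorem 1 by a choice of noise scales. The proofs are in Appendix C.

### 5.1 The Threshold for the Structure Factor

**Theorem 2.** *Let $d\ge1$, and let $h:[1,\infty)\to(0,\infty)$ be nondecreasing. Consider the bound*
$$S(k)=O\big(|k|^dh(1/|k|)\big). \tag{6}$$

1. *If $\int_1^\infty\frac{dL}{Lh(L)}=\infty$, every process satisfying (6) is number rigid.*
2. *If this integral is finite, there is a tolerant, isotropic, mixing process with bounded structure factor that satisfies (6).*
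3. *If $\int_1^\infty\frac{dL}{L\sqrt{h(L)}}<\infty$, that process can be chosen $\varepsilon$-tolerant for any $\varepsilon\in(0,1)$.*

Thus hyperuniformity with exponent $\alpha$ forces number rigidity exactly when $\alpha\ge d$. Every smaller exponent is compatible with $\varepsilon$-tolerance.

### 5.2 The Threshold for the Number Variance

**Theorem 3.** *Let $d=1$, and let $v:[1,\infty)\to(0,\infty)$ be nondecreasing. Consider the bound $\operatorname{Var}\eta([0,L])=O(v(L))$ for $L\ge1$.*

1. *If $\int_1^\infty\frac{\log L}{Lv(L)}dL=\infty$, every process satisfying the bound is number rigid.*
2. *If this integral is finite, some tolerant mixing process satisfies the bound.*
3. *For all $\varepsilon,\delta\in(0,1)$, some $\varepsilon$-tolerant mixing process satisfies the bound with $v(L)=\log^{3+\delta}(eL)$.*

In higher dimensions, the number variance in the ball $B_R$ cannot be $o(R^{d-1})$ for a process of positive intensity (Beck, 1987). Even this smallest possible order is compatible with $\varepsilon$-tolerance.

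**Corollary 1.** *For $d\ge2$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-tolerant, isotropic, mixing process with $\operatorname{Var}\eta(B_R)=O(R^{d-1})$.*

## 6 Rigidity of Higher Moments

Rigidity of moments of higher degree was studied by Ghosh and Krishnapur (2021). To locate its threshold, we run the same feedback on a field of spins. Each spin then selects one of two patterns of points whose moments agree below degree $m$. The details are in Appendix D.

**Theorem 4.** *Let $d\ge1$ and $m\ge0$, and let $h:[1,\infty)\to(0,\infty)$ be nondecreasing. The bound $S(k)=O(|k|^{d+2m}h(1/|k|))$ forces $m$-rigidity if and only if $\int_1^\infty\frac{dL}{Lh(L)}=\infty$.*

## 7 Conclusion

We have shown that the spectral criterion for rigidity cannot be improved within the radial bounds considered here, even when nonlinear reconstruction is allowed. Two questions remain. For $\varepsilon$-tolerance, our results leave a gap between $h(L)=\log L$, which is impossible, and $h(L)=\log^{2+\delta}L$, which is attained. Also, our examples for $m\ge1$ have a periodic component, and we do not know whether mixing examples reach the same threshold.

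## A Additional Preliminaries

**Proof of Lemma 1.** Suppose $\mathbb P(\eta\in E)=0$. Taking $F(x,\zeta)=1_E(\zeta)$ in (2) shows that almost surely no $x\in\eta$ has $\eta-\delta_x\in E$. Taking $F(x,\zeta)=1_E(\zeta+\delta_x)$ makes the left side of (2) zero. Since $\lambda>0$, it follows that $\eta+\delta_x\notin E$ for almost every $(x,\eta)$.

Now let $B$ be a ball. An almost sure identity $\eta(B)=G(\eta\cap B^c)$ would remain true after inserting a uniform point of $B$, which is impossible. ∎

**Proof of Lemma 2.** Fix a monomial $x^\alpha$ with $|\alpha|\le m$. Choose a Schwartz function $\psi$ such that $\hat\psi$ is supported in $\{1/4<|k|<1\}$ and $\psi(x)=x^\alpha+O(|x|^{m+1})$ at the origin. This prescribes finitely many moments of $\hat\psi$, which is possible because monomials are linearly independent on the annulus.

Put $\psi_j(x)=4^{j|\alpha|}\psi(4^{-j}x)$. Then $\psi_j\to x^\alpha$ uniformly on bounded sets. Also, $\hat\psi_j$ is supported in $A_j$ and bounded by $C4^{j(d+m)}$. Hence the variables $\eta(\psi_j)$ are centered and uncorrelated, with variance at most $C\tau_j$ for large $j$.

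Let $f_n$ be the convex combination of $\psi_n,\dots,\psi_{n'}$ with weights proportional to $1/\tau_j$. Then
$$\mathbb E|\eta(f_n)|^2\le C\Big(\sum_{j=n}^{n'}1/\tau_j\Big)^{-1}\le2^{-n}$$
once $n'$ is large enough. So $\eta(f_n)\to0$ almost surely, and $\eta(x^\alpha1_B)=-\lim_n\eta(f_n1_{B^c})$. ∎

**Proof of Lemma 3.** We use random sequential packing. For each $j$, take an independent unit Poisson process on $\mathbb R^d\times[0,\infty)$, and read the last coordinate as time. Accept a point if no earlier accepted point is within distance $L_j$.

Starting from a point with time $t$, the expected number of length-$n$ chains with decreasing times and steps at most $L_j$ is $(CL_j^dt)^n/n!$. This is summable, so each decision depends on finitely many points and the rule is well defined. The accepted locations $Z_j$ are $L_j$-separated. Since the proposed locations are dense, every point of space is within $L_j$ of $Z_j$.

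The level-0 cells are the Voronoi cells of $Z_0$. The level-$j$ cell with center $z\in Z_j$ is the union of the level-$(j-1)$ cells whose centers have $z$ as their nearest point of $Z_j$. Almost surely there are no ties.

This cell lies within distance $\sum_{i\le j}L_i<4L_j/3$ of $z$. If $j\ge1$ and $|x-z|<L_j/6$, the center of $Q_{j-1}(x)$ is at distance less than $L_j/3+L_j/6=L_j/2$ from $z$, so it is assigned to $z$. For $j=0$, the inner ball is immediate from separation. ∎

## B Missing Proofs from Section 4

In this appendix, $C$ depends only on $d$.

**Proof of Theorem 1.** Generate $\xi_Q$ from a uniform mark at the center of $Q$, using coordinates relative to that center. Generate each layer by thinning a marked Poisson process. Then $\eta$ is a translation-equivariant function of independent marked Poisson processes, so it is stationary and mixing. It is isotropic because $\mathcal T$ is, and because the conditional laws in Algorithm 1 do not depend on a choice of orthonormal coordinates. This proves part 1. Parts 2 and 3 are Lemmas 6 and 7 below. ∎

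### B.1 Lemmas for the Fluctuations

**Additional notation:** Through Lemma 5, all expectations are conditional on $\mathcal T$. For a level-$j$ cell $Q$, let $\nu_Q$ be the restriction of $\nu_j$ to $Q$, and let $R_Q$ be its moments. The measures $\nu_Q$ at a given level are independent and centered.

Put $\mu_j=\eta_j-g_j\,dx$. Then $\nu_0=\mu_0$, and for $j\ge1$,
$$\nu_Q=\theta_j\sum_{Q'}\nu_{Q'}-D_Q(y_Q-\bar y_Q)\,dx+\mu_j\quad\text{on }Q,\qquad u_Q=\theta_j\sum_{Q'}R_{Q'}. \tag{7}$$
The sums run over the children of $Q$, and $\theta_j=1$. We allow any deterministic $\theta_j\in[0,1]$ so that the proofs also apply in Appendix D.

Let $\mathbb E_j$ denote expectation given the earlier layers and all responses through level $j$. Under this conditioning, $\mu_j$ is centered. For bounded $f$ supported on $Q$,
$$\mathbb E_j|\mu_j(f)|^2\le C\sigma_j^2\|f\|_\infty^2,\qquad \mathbb E_je^{\mu_j(f)}\le e^{C\sigma_j^2\|f\|_\infty^2}, \tag{8}$$
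where the second bound is for real $f$ with $\|f\|_\infty\le1$. Both follow from $\int_Qg_j\le C\sigma_j^2$, the Poisson formulas, and $e^t-1-t\le t^2$ for $|t|\le1$.

We first show that clipping does not let errors accumulate.

**Lemma 4.** *There is a constant $A=A(d)$ such that $\mathbb E\exp(\|R_Q\|_Q/4\sigma_j)\le A$ for every level-$j$ cell $Q$. Consequently, $\mathbb E\|R_Q\|_Q^2\le C\sigma_j^2$ and, for $j\ge1$, $\mathbb E\|y_Q-\bar y_Q\|_Q^2\le C\sigma_j^2$.*

*Proof.* We omit the subscript $Q$ on norms. Let $M_Q$ be the moments of $\mu_j$ on $Q$. Take a basis $P_1,\dots,P_N$ of $\mathcal P$ that is orthonormal for the uniform probability measure on $Q$. A polynomial with $\|P\|\le1$ has coefficients in $[-1,1]$, so
$$\|M_Q\|\le\max_{\pm}M_Q(\pm P_1\pm\dots\pm P_N).$$
By (5), each of these $2^N$ polynomials has norm at most $NK$, and $NK\le4\sigma_j$ for large $C_0$. Hence (8) gives
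$$\mathbb E_j\exp(\|M_Q\|/4\sigma_j)\le A_1 \tag{9}$$
for some $A_1=A_1(d)\ge1$. Set $A=4^{N+1}A_1$. We induct on $j$, and (9) is the base case.

For $j\ge1$, define the overflow $o_Q=r_Q-y_Q$, so that $\|o_Q\|=(\|r_Q\|-T_j)_+$. Since $\mathbb Er_Q=0$, we have $\bar y_Q=-\mathbb Eo_Q$. Taking moments in (7) gives
$$R_Q=o_Q-\xi_Q-\mathbb Eo_Q+M_Q. \tag{10}$$

The no-amplification property gives $\|u_Q\|\le\sum_{Q'}\|R_{Q'}\|_{Q'}$. By independence, the inequality $\sigma_{j-1}\le\sigma_j$, and the induction hypothesis,
$$\mathbb E\exp(\|u_Q\|/4\sigma_j)\le A^{32^d}.$$
The noise $\xi_Q$ is independent of $u_Q$, and $\|\xi_Q\|/\sigma_j$ has the Gamma$(N,1)$ law. Thus $\mathbb E\exp(\|\xi_Q\|/2\sigma_j)=2^N$. Moreover,
$$\|o_Q\|+\|\xi_Q\|\le\max\{\|\xi_Q\|,\ \|u_Q\|+2\|\xi_Q\|-T_j\}.$$
It follows that
$$\mathbb E\exp\frac{\|o_Q\|+\|\xi_Q\|}{4\sigma_j}\le2^N\big(1+A^{32^d}e^{-T_j/4\sigma_j}\big)\le2^{N+1}.$$
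The last step holds for large $C_0$, because $T_j/\sigma_j\ge c_0C_0$.

Jensen's inequality now gives $\exp(\|\mathbb Eo_Q\|/4\sigma_j)\le2^{N+1}$. Combining these two bounds with (9) and (10) closes the induction. The second moment bounds follow, using $\|y_Q\|\le\|u_Q\|+\|\xi_Q\|$. ∎

**Lemma 5.** *Fix $k$, and put $e(x)=e^{ik\cdot x}$. Let $V_j$ be the supremum of $\mathbb E|\nu_Q(e)|^2/|Q|$ over level-$j$ cells. Then $V_j\le C$ for all $j$. If $L_J|k|\le1$, then $V_j\le Cs_J$ for all $j\ge J$.*

*Proof.* Extend all functionals complex-linearly. Let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $d$. By (5), it has norm at most $K$ as an operator for the supremum norm. Taylor's theorem therefore gives
$$\sup_Q|e-\Pi_Qe|\le C(L_j|k|)^d. \tag{11}$$

*Levels up to $J$.* Let $W_j$ be the supremum of $\mathbb E|\nu_Q(e-\Pi_Qe)|^2/|Q|$ over level-$j$ cells. Put
$$t_j=s_j(L_j|k|)^{2d}=\sigma_j^2L_j^d|k|^{2d},$$
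and note that $t_j\ge4t_{j-1}$. By (8) and (11), $W_0\le Ct_0$.

Apply (7) to $f=e-\Pi_Qe$. The polynomial correction is orthogonal to $f$, and the remaining terms are centered and uncorrelated. For each child $Q'$,
$$\nu_{Q'}(f)=\nu_{Q'}(e-\Pi_{Q'}e)+R_{Q'}(\Pi_{Q'}e-\Pi_Qe).$$
By (11), the last polynomial is bounded by $C(L_j|k|)^d$ on $Q'$. Lemma 4 and (8) then give
$$W_j\le2W_{j-1}+Ct_j.$$
Since $t_j\ge4t_{j-1}$, induction yields $W_j\le2Ct_j$. If $L_J|k|\le1$, then $t_J\le s_J$. Adding back $R_Q(\Pi_Qe)$ and using Lemma 4 again, we obtain $V_J\le Cs_J$.

*Higher levels.* Apply (7) to $e$. The sum over children has squared $L^2$ norm at most $V_{j-1}|Q|$. By (4), Lemma 4 and (8), each of the other two terms has $L^2$ norm at most $C\sigma_j$. Hence, for every $k$ and every $j\ge1$,
$$\sqrt{V_j}\le\sqrt{V_{j-1}}+C\sqrt{s_j}.$$
Recall that $s_{j+1}\le s_j/2$. Summing from level $J$ proves the second claim. Summing from level 0, where $V_0\le C$, proves the first. ∎

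**Lemma 6.** *Part 2 of Theorem 1 holds.*

*Proof.* We now average over $\mathcal T$ as well. Given $\mathcal T$, the measure $\nu_j$ is centered and independent across cells of diameter less than $3L_j$. Its reduced covariance measure therefore has compact support. So its spectral measure has a continuous density, given by
$$S_j(k)=\lim_{R\to\infty}\mathbb E|\nu_j(e1_{B_R})|^2/|B_R|.$$
Cells inside $B_R$ are controlled by Lemma 5, uniformly in $\mathcal T$. For fixed $j$, there are $O(R^{d-1})$ cells meeting the boundary, and each contributes $O(1)$ by Poisson domination. Hence $S_j$ obeys the bounds stated for $V_j$.

For a Schwartz function $f$, Poisson domination also gives $\nu_j(f)\to\eta(f)-\mathbb E\eta(f)$ in $L^2$. Since $S_j\le C$, the reverse Fatou lemma yields
$$\int|\hat f|^2d\mathsf S\le\int|\hat f|^2\limsup_jS_j\,dk .$$
As $f$ is arbitrary, $\mathsf S$ has a density bounded by $\limsup_jS_j$. ∎

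### B.2 Lemma for Deletions

**Lemma 7.** *Part 3 of Theorem 1 holds.*

*Proof.* Condition on $\mathcal T$. Let the *record* $\omega$ consist of all layers and all responses, and let $\omega_{\le n}$ be its part through level $n$. Fix a layer $i$. Write $\omega\pm\delta_x$ for the record with $x$ added to or removed from $\eta_i$, and with everything else unchanged.

For $j\ge1$ and $Q=Q_j(x)$, define
$$\ell_j(x)=\frac{\phi_Q(\xi_Q-\delta_x)}{\phi_Q(\xi_Q)},\qquad\Lambda_{i,n}(x)=\prod_{j=i+1}^n\ell_j(x).$$
These are functions of the record, because $\xi_Q=r_Q-u_Q$.

*Finite depth.* Fix a cell $Q^*$ of level $n\ge i$. As a reference measure, take an independent unit Poisson process on $Q^*$ for each layer and Lebesgue measure for each response. The part of $\omega_{\le n}$ in $Q^*$ has density
$$p(\omega)=\prod_{j=0}^n\Big(e^{\int_{Q^*}(1-g_j)}\prod_{z\in\eta_j\cap Q^*}g_j(z)\Big)\prod_{Q}\phi_Q(r_Q-u_Q).$$
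The last product runs over the cells of levels $1,\dots,n$ inside $Q^*$.

Each $g_j$ depends only on the responses, and each $u_Q$ depends only on the points. Therefore
$$p(\omega+\delta_x)=p(\omega)\,g_i(x)\,\Lambda_{i,n}(x).$$
Mecke's formula states that a unit Poisson process satisfies (2) with $\lambda=1$ (Last and Penrose, 2017, Theorem 4.1). Apply it to the reference process of layer $i$. The records of the other level-$n$ cells are independent of this one, so we may condition on them and then sum over $Q^*$. For all measurable $F\ge0$, this gives
$$\mathbb E\sum_{x\in\eta_i}F(x,\omega_{\le n}-\delta_x)=\mathbb E\int F(x,\omega_{\le n})\,g_i(x)\,\Lambda_{i,n}(x)\,dx. \tag{12}$$

*Infinite depth.* Fix $x$. The factor $\ell_j(x)$ has mean one and is independent of $\omega_{\le j-1}$. Bounded sensitivity gives $|\log\ell_j|\le1/\sigma_j$, so $|\ell_j-1|\le2/\sigma_j$. Thus $\Lambda_{i,n}(x)$ is a martingale in $n$, and
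$$\mathbb E\Lambda_{i,n}(x)^2\le\exp\Big(4\sum_j\sigma_j^{-2}\Big)<\infty.$$
It converges almost surely and in $L^2$ to a limit $\Lambda_i(x)$. This limit is almost surely positive, because $\sum_j(\ell_j-1)$ converges almost surely and $\sum_j(\ell_j-1)^2<\infty$.

By the martingale property, we may replace $\Lambda_{i,n}$ with $\Lambda_i$ in (12). For $x$ restricted to a bounded set, the two sides then define finite measures on pairs $(x,\omega)$. These measures agree on all events that depend on finitely many levels, so they are equal.

*Forgetting the record.* Take $F$ to depend only on $x$ and the total configuration, sum over $i$, and average over $\mathcal T$. We obtain
$$\mathbb E\sum_{x\in\eta}F(x,\eta-\delta_x)=\mathbb E\int F(x,\eta)\,\Gamma(x)\,dx,\qquad\Gamma=\Lambda_0+\sum_{i\ge1}g_i\Lambda_i.$$
Here $\Gamma>0$ and $\mathbb E\Gamma(x)\le1+2\kappa$. So $\lambda(x,\eta)=\mathbb E[\Gamma(x)\mid\eta]$ is a positive, finite conditional intensity.

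If $\beta<\infty$, every $\Lambda_i$ lies in $[e^{-\beta},e^\beta]$. Together with $0\le\sum_{i\ge1}g_i\le2\kappa$, this gives the stated bounds on $\lambda$. ∎

## C Missing Proofs from Section 5

From here on, constants may depend on all fixed parameters.

**Proof of Theorem 2.** Bound (6) gives $\mathsf S(A_j)\le C4^{-2jd}h(4^{j+1})$ for large $j$. Part 1 then follows from Lemma 2 and the integral test.

For parts 2 and 3, set
$$\sigma_j^2=M\min_{0\le i\le j}2^{j-i}h(4^i). \tag{13}$$
Then $\sigma_j^2=\min\{Mh(4^j),2\sigma_{j-1}^2\}$ for $j\ge1$. So for any fixed $\kappa$, condition (3) holds once $M$ is large. For $q\in\{1,2\}$,
$$\sum_j\sigma_j^{-q}\le M^{-q/2}\sum_j\sum_{i\le j}2^{-q(j-i)/2}h(4^i)^{-q/2}\le4M^{-q/2}\sum_ih(4^i)^{-q/2}.$$

Under the hypothesis of part 2, this is finite for $q=2$, so Theorem 1 gives tolerance. Under the hypothesis of part 3, it is finite for $q=1$. Choosing $\kappa=\varepsilon/8$ and then $M$ so large that $\beta\le\varepsilon/4$ gives $\varepsilon$-tolerance.

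Finally, for $0<|k|\le1/L_0$, let $J$ be the largest index with $L_J|k|\le1$. Since $4^J\le L_J$, Theorem 1 gives
$$S(k)\le C\sigma_J^2L_J^{-d}\le CM4^d\,|k|^dh(1/|k|).\qquad∎$$

**Proof of Theorem 3.** Put $b_l=4^l/v(4^{2^l})$ for $l\ge0$. Substituting $L=4^t$ and using monotonicity shows that the integral in the theorem converges exactly when $\sum_lb_l$ does. By (1),
$$\operatorname{Var}\eta([0,L])=\frac1{2\pi}\int\frac{4\sin^2(kL/2)}{k^2}\,\mathsf S(dk). \tag{14}$$

*Part 1.* The average of $4\sin^2(kL/2)$ over $L\in[R,2R]$ is at least 1 when $|k|\ge4/R$. Put $\tau_j=4^{2j}\mathsf S(A_j)+2^{-j}$. Averaging (14) with $R=4^{n+2}$ gives
$$\sum_{j=1}^n\tau_j\le Cv(4^{n+3}).$$
By the Cauchy–Schwarz inequality,
$$\sum_{2^l\le j<2^{l+1}}\frac1{\tau_j}\ge\frac{4^l}{Cv(4^{2^{l+2}})}=\frac{b_{l+2}}{16C}.$$
Hence $\sum_j1/\tau_j=\infty$, and Lemma 2 applies.

*Parts 2 and 3.* Suppose that $h(tL)\le Ct\,h(L)$ for all $t,L\ge1$. For the process of Theorem 2, splitting (14) at $|k|=1/L$ and $|k|=1$ gives
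$$\operatorname{Var}\eta([0,L])\le C\Big(1+h(L)+\int_1^Lh(t)\frac{dt}t\Big). \tag{15}$$
Part 3 follows by taking $h(L)=\log^{2+\delta}(eL)$.

For part 2, put $\tilde b_l=\sum_ib_i2^{-|i-l|}$. This sequence is summable, dominates $b_l$, and has consecutive ratios in $[1/2,2]$. Define
$$h(L)=2^l/\tilde b_l\quad\text{for }4^{2^l}\le L<4^{2^{l+1}},$$
and set $h=1/\tilde b_0$ on $[1,4)$. At each breakpoint, $h$ is multiplied by a factor in $[1,4]$. So $h$ is nondecreasing and $h(tL)\le4t\,h(L)$. Also,
$$\int_1^\infty \frac{dL}{Lh(L)}\le C\sum_l\tilde b_l<\infty,$$
so Theorem 2 applies.

The numbers $4^i/\tilde b_i$ at least double as $i$ increases by one. Hence, for $4^{2^l}\le L<4^{2^{l+1}}$, the right side of (15) is at most
$$C\sum_{i\le l}4^i/\tilde b_i\le2C\,4^l/b_l\le2Cv(L).$$
For $L\le4$, the variance is bounded. ∎

**Proof of Corollary 1.** Apply part 3 of Theorem 2 with $h(L)=\sqrt L$. Since $d\ge2$, we get $S(k)\le C\min\{1,|k|^{3/2}\}$. The standard Bessel function estimate gives $|\widehat{1_{B_R}}(k)|^2\le CR^{d-1}|k|^{-d-1}$. The claim follows from (1), because $|k|^{-d-1}\min\{1,|k|^{3/2}\}$ is integrable. ∎

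## D Missing details from Section 6

**Proof of Theorem 4.** If the integral diverges, apply Lemma 2 with $\tau_j=Ch(4^{j+1})$. Suppose now that it converges. The case $m=0$ is Theorem 2, so let $m\ge1$. Take $\kappa=1$ and the scales (13).

*A spin field.* Keep the tree $\mathcal T$, but define $|Q|$, the moments, $D_Q$ and $\Pi_Q$ using counting measure on $\mathbb Z^d$. Almost surely no lattice site lies on a cell boundary. For large $L_0$, we still have $|Q|\asymp L_j^d$, and comparison with Riemann sums shows that (4) and (5) still hold.

Let $\nu_0$ be a field of independent uniform signs. At level $j$, put $\theta_j=1-a_j$, and let $u_Q$ be the moments of $\theta_j\nu_{j-1}$ on $Q$. Compute $r_Q$, $y_Q$, $\bar y_Q$ and $g_j$ as in Algorithm 1.

Now select each site independently with probability $a_j$. A selected site $x$ receives a fresh sign with mean $g_j(x)/a_j-1\in[-1,1]$. All other sites keep their signs. Call the resulting field $\nu_j$.

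With the selections at level $j$ not yet revealed, we have on $Q$
$$\mathbb E_j\nu_j=\theta_j\nu_{j-1}-D_Q(y_Q-\bar y_Q).$$
So (7) holds with $\mu_j=\nu_j-\mathbb E_j\nu_j$. The variables $\mu_j(x)$ are conditionally independent, centered and bounded by 2. Their variances are at most $4a_j$ for $j\ge1$ and equal to 1 for $j=0$. This gives (8). Given $\mathcal T$, the restrictions of $\nu_j$ to distinct level-$j$ cells are again independent and centered. Thus Lemmas 4 and 5 apply.

Since $\sum_ja_j<\infty$, each site is selected only finitely often. So $\nu_j$ converges, almost surely and in $L^2$ at each site, to a centered $\mathbb Z^d$-stationary sign field $\nu$. The proof of Lemma 6, with finitely supported test functions, shows that $\nu$ has a bounded spectral density satisfying
$$S_\nu(k)=O(|k|^dh(1/|k|)).$$

*Reversing one spin.* Let $E$ be the event that site 0 is never selected. It has probability $\prod_j(1-a_j)>0$. Condition on $\mathcal T$ and on a pattern of selections in $E$. The record now consists of the initial signs, the fresh signs and the responses.

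Reverse $\nu_0(0)$ and keep the rest of the record fixed. This reverses $\nu(0)$ and no other spin. It changes $u_Q$ only for the cells $Q=Q_j(0)$, by $-2\theta_j\nu_0(0)\delta_0$. So the likelihood ratio through level $n$ is
$$\prod_{j=1}^n\frac{\phi_{Q_j(0)}\big(\xi_{Q_j(0)}+2\theta_j\nu_0(0)\delta_0\big)}{\phi_{Q_j(0)}\big(\xi_{Q_j(0)}\big)}.$$
Each factor has conditional mean one and lies in $[e^{-2/\sigma_j},e^{2/\sigma_j}]$. As in Lemma 7, the product is an $L^2$-bounded martingale. Hence the law of the modified record is absolutely continuous with respect to that of the original. In particular, on $E$, every almost sure property of $\nu$ also holds almost surely after reversing $\nu(0)$.

*From spins to points.* We use Prouhet's classical construction. Let $e_1$ be the first coordinate vector. Split the points $i2^{-m}e_1$, for $0\le i<2^m$, into sets $H_+$ and $H_-$ according to whether the binary digit sum of $i$ is even or odd. The signed measure $\gamma=\sum_{z\in H_+}\delta_z-\sum_{z\in H_-}\delta_z$ has Fourier transform
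$$\hat\gamma(k)=\prod_{l=0}^{m-1}\big(1-e^{-i2^{l-m}k_1}\big).$$
This vanishes to order exactly $m$ in $k_1$. Hence $|\hat\gamma(k)|\le|k|^m$, the moments of $\gamma$ of degree less than $m$ vanish, and $\int z_1^m\,d\gamma\ne0$.

Let $U$ be an independent uniform point of $[0,1)^d$, and define the stationary process
$$\eta=\bigcup_{x\in\mathbb Z^d}\big(U+x+H_{\nu(x)}\big).$$
As a measure, $\eta$ is the sum of a randomly shifted periodic measure and $\frac12\sum_x\nu(x)\gamma(\cdot-x-U)$. The two terms are uncorrelated, because $\nu$ is centered and independent of $U$. The spectral measure of the first is carried by $2\pi\mathbb Z^d\setminus\{0\}$. That of the second has density $\frac14|\hat\gamma|^2S_\nu$, with $S_\nu$ extended periodically. Therefore
$$S(k)=O(|k|^{d+2m}h(1/|k|)).$$

Finally, let $B=[0,2]^d$, and suppose that $\eta(z_1^m1_B)=G(\eta\cap B^c)$ almost surely. On $E$, this identity would also hold after reversing $\nu(0)$. The reversal leaves $\eta\cap B^c$ unchanged, but it changes the left side by
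$$\pm\int(U_1+z_1)^m\,d\gamma=\pm\int z_1^m\,d\gamma\ne0.$$
Since $\mathbb P(E)>0$, this is a contradiction. Hence $\eta$ is not $m$-rigid. ∎
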